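# Partner Calibration for Model Alignment: FDR Control with Two Unlabeled Scores per Null Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting aligned model outputs under false discovery rate (FDR) control requires knowing how misaligned outputs are scored. Conformal methods learn this from labeled data, and mirror methods assume symmetry about a common center. We show that neither is needed if outputs come in pairs, such as two responses to one prompt. Every pair may have its own unknown null distribution, with arbitrary location and scale, subject to a tail condition weaker than log-concavity. We construct a procedure that uses no calibration labels and controls the FDR in finite samples. For light-tailed nulls and a growing number of rare, scattered aligned outputs with bounded score density, it asymptotically matches the best threshold chosen with all labels in view. With $k$ aligned outputs among $m$ and Gaussian nulls, it loses a fraction of order $1/\sqrt{\log\min(k,m/k)}$ of them. We prove that this order is optimal, even among procedures given $o(m/k)$ labels. With only one score per null distribution, label-free selection is impossible.

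## 1 Introduction

Outputs of foundation models are often screened by a predicted alignment score. To certify the outputs that pass, one must bound the number of misaligned outputs with high scores. This is hard when expert labels are scarce, and harder when the behavior of the score changes from one prompt, patient or site to the next.

The paper *Conformal Mirror Statistics for Model Alignment* (CMS) asks whether one method can overcome both difficulties. It centers the scores at a calibration mean and uses their left tail to estimate false discoveries in the right tail. Its guarantee is asymptotic. It needs a polynomially growing calibration set, and null scores that are nearly symmetric about a shared center. A monotone transformation can enforce symmetry (CMS, Remark 3.3), but finding that transformation requires the unknown null distribution.

We study this question at its extreme: there are no calibration labels, and the number of unknown null distributions is half the number of observations. No individual null can then be estimated, and the pooled null can have essentially any shape. Our method, *partner calibration*, treats the partners of the highest-scoring outputs as a calibration sample. This sample represents each null distribution roughly in proportion to the false discoveries that it causes, which is the information needed for FDR control.

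### 1.1 Main Results

- **Finite-sample FDR control with $m/2$ unknown nulls.** The procedure requires no calibration labels, no symmetry, no relation between different pairs, and no bound on the proportion of aligned outputs (Theorem 3.6).
- **Oracle power.** A finite-sample inequality compares it with the best threshold in hindsight (Theorem 3.7). The loss vanishes for broad families of heteroskedastic, skewed nulls whenever $k\to\infty$ and $k=o(m)$ (Corollary 3.8).
- **The optimal rate.** For generalized Gaussian nulls with exponent $\gamma>1$, the smallest possible loss has order $\{\log\min(k,m/k)\}^{1/\gamma-1}$. Access to $o(m/k)$ labels does not improve it (Theorem 3.9).
- **Two scores are necessary.** Removing either the pairing or the tail condition makes every valid label-free procedure trivial (Proposition 3.10).

## 2 Related Literature

**Conformal inference.** Conformal selection controls the FDR using exchangeable labeled data (Bates et al., 2023; Jin & Candès, 2023; Gui et al., 2024). Making $k$ discoveries among $m$ tests takes about $m/(\alpha k)$ calibration points (Mary & Roquain, 2022; Choi, 2026). Smoothing the $p$-values is not in general a substitute for them (Deng & Fu, 2026). Compound $p$-values accommodate heterogeneous nulls when null distributions or null controls are available (Barber & Samworth, 2025; Lee et al., 2026). In our setting, no observation is known to be null.

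**Mirror statistics and unknown nulls.** Mirror methods assume symmetry about a known center (Barber & Candès, 2015; Arias-Castro & Chen, 2017; Dai et al., 2023; Tian et al., 2025). Empirical null methods estimate a null from the test data (Efron, 2004). The closest results are those of Roquain & Verzelen (2022), who determine when an oracle can be mimicked under one Gaussian null with unknown parameters, and Kim et al. (2026), who match a pooled-null oracle under signal and crossing conditions. Both control the FDR asymptotically, by estimating a null distribution consistently. To our knowledge, no earlier label-free method combines finite-sample validity with oracle power when every pair has its own nonparametric null with unknown center.

**Borrowed tools.** Our tail condition is the increasing failure rate average property, applied above the median, and the extrapolation bound that it gives is classical (Barlow & Proschan, 1975). Selection through a confidence envelope follows Genovese & Wasserman (2006). Grouped observations are known to identify certain finite nonparametric mixtures (Vandermeulen & Scott, 2019), although our argument identifies no mixture. As in Roquain & Verzelen (2022), our lower bound gives two explanations of the same data.

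## 3 Methodology

### 3.1 Problem Settings and Preliminary

There are $m$ unlabeled outputs, arranged in $m/2$ known pairs. The partner of output $j$ is denoted by $j'$. Larger groups can be split into pairs. Output $j$ has an unobserved alignment score $A_j$ and an observed prediction $Z_j$, computed by a predictor trained on separate data. For an alignment level $c$, let
$$\mathcal H_0=\{j:A_j\le c\},\qquad \mathcal H_1=\{j:A_j>c\}.$$
We condition on these sets, on the predictor, and on any context shared by outputs, such as their prompt. Define
$$Q_j(t)=\mathbb P(Z_j\ge t),\qquad N(t)=\#\{j:Z_j\ge t\},$$
$$V(t)=\#\{j\in\mathcal H_0:Z_j\ge t\},\qquad v(t)=\mathbb EV(t).$$
A selection $\widehat S$ has $\mathrm{FDP}=|\widehat S\cap\mathcal H_0|/(|\widehat S|\vee1)$ and $\mathrm{FDR}=\mathbb E(\mathrm{FDP})$. Throughout, the target level $\alpha\in(0,1/2]$ is fixed.

We measure power against an oracle that sees every label. It selects the outputs with $Z_j>\tau^*$, where
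$$\tau^*=\inf\{t:V(t)\le\alpha N(t)\}.$$
This is the largest threshold selection with $\mathrm{FDP}\le\alpha$. Our loss is the number of its true discoveries that we fail to make:
$$\mathrm{Miss}(\widehat S)=\#\{j\in\mathcal H_1:Z_j>\tau^*,\ j\notin\widehat S\}.$$

### 3.2 Partner Calibration

**Limitations of conventional methods.** Ranks within a pair give $p$-values of at least $1/2$. The difference $Z_j-Z_{j'}$ is symmetric when both outputs are null, but each large positive difference comes with an equally large negative one. Mirror counts therefore select nothing.

We instead separate the null distributions that can produce a score above $s$ into two kinds.

(i) Those located low, or likely to exceed a moderate level $x$. They reveal themselves through pairs with one score above $s$ and the other unusually low or above $x$.

(ii) All the others. Their tails have already fallen quickly before $x$, and the tail condition forces them to keep falling beyond $s$.

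For $a<x<s$, count the pairs
$$D^+(s,x)=\#\{\text{pairs with maximum}\ge s\text{ and minimum}\ge x\},$$
$$D^-(s,a)=\#\{\text{pairs with maximum}\ge s\text{ and minimum}\le a\}.$$
Put $y=\log(80/\alpha)$ and $\ell(s)=y+1+2\log(2N(s)+2y+1)$. We bound the number of false discoveries above $t$ by
$$\widehat V(t)=\inf_{\substack{a<x<s\le t\\ 0<\varepsilon<1/2}}\left\{4N(s)(2\varepsilon)^{\frac{t-s}{x-a}}+8D^-(s,a)+\frac{8D^+(s,x)+16\ell(s)}{\varepsilon}\right\}.\tag{1}$$
The function $\widehat V$ is nonincreasing.

---

**Algorithm 1** Partner calibration

**Require:** Paired scores $Z_1,\dots,Z_m$ and level $\alpha$.

1. Evaluate $\widehat V$ at the observed scores.
2. Set $\tau_\alpha=\min\{t\in\{Z_1,\dots,Z_m\}:\widehat V(t)\le\alpha N(t)/2\}$, with $\min\emptyset=\infty$.
3. Return $\widehat S=\{j:Z_j\ge\tau_\alpha\}$.

---

**Assumption 3.1** (Partners). *The scores are independent and have continuous distribution functions. For every $j\in\mathcal H_0$, we have $Q_{j'}(t)\ge Q_j(t)$ for all $t$.*

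**Assumption 3.2** (Right tails). *For every $j\in\mathcal H_0$, the score $Z_j$ has a median $\mu_j$ such that*
$$t\mapsto\frac{-\log(2Q_j(t))}{t-\mu_j}\in[0,\infty]$$
*is nondecreasing on $(\mu_j,\infty)$.*

*Remark* 3.3 (On pairing). Assumption 3.1 says that two null partners share a distribution, and that an aligned output scores stochastically higher than a null partner. It does not compare different pairs.

*Remark* 3.4 (On the tail condition). Assumption 3.2 holds for every log-concave density, because $-\log Q_j$ is then convex. For example, draw two outputs independently for each prompt, and let $(Z,A)$ be bivariate normal with positive correlation and arbitrary prompt-specific parameters. Both assumptions hold. The null law of $Z$ given $A\le c$ is skewed, so mirror symmetry fails.

The next proposition makes (i) and (ii) precise.

**Proposition 3.5** (Partners account for slowly decaying nulls). *Let Assumptions 3.1 and 3.2 hold. For $a<x<s\le t$ and $0<\varepsilon<1/2$, put*
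$$I=\{j\in\mathcal H_0:\mu_j<a\text{ or }Q_j(x)>\varepsilon\}.$$
*Then*
$$\sum_{j\in I}Q_j(s)\le2\,\mathbb ED^-(s,a)+\frac2\varepsilon\,\mathbb ED^+(s,x),\qquad \sum_{j\in\mathcal H_0\setminus I}Q_j(t)\le(2\varepsilon)^{\frac{t-s}{x-a}}v(s).$$

**Theorem 3.6** (FDR control). *Under Assumptions 3.1 and 3.2,*
$$\mathbb P\big(V(t)\le\widehat V(t)\text{ for all }t\big)\ge1-\alpha/2.$$
*Consequently, Algorithm 1 satisfies $\mathbb P(\mathrm{FDP}>\alpha/2)\le\alpha/2$ and $\mathrm{FDR}\le\alpha$ for every $m$.*

### 3.3 Power and Optimality

The quantities in the next theorem describe the true distribution. The algorithm does not know them.

**Theorem 3.7** (Oracle inequality). *Let Assumption 3.1 hold. Suppose that $|\mathcal H_1|\le k$ and that each aligned score has a density bounded by $b$. Let $a<x$ and $0<\varepsilon\le\omega^2<1$, with $\omega>0$, satisfy the following conditions.*

1. *Every null has $Q_j(x)\le\varepsilon^2$ and $\mathbb P(Z_j\le a)\le\omega^2$.*
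2. *At most $\varepsilon^2k$ pairs contain two aligned outputs.*
3. *$k\ge\varepsilon^{-2}$ and $v(x)>4k$.*

*Then Algorithm 1 satisfies*
$$\frac{\mathbb E\,\mathrm{Miss}(\widehat S)}{k}\le C_\alpha\left\{\frac{b(x-a)}{\log(1/\varepsilon)}+\omega\right\},$$
*where $C_\alpha$ depends only on $\alpha$.*

**Corollary 3.8** (Oracle power under heterogeneous nulls). *Let Assumption 3.1 hold, with all null laws in a fixed tight family whose tail functions form a set $\mathcal Q$. Suppose that, for some $x_\infty\le\infty$,*
$$\inf_{Q\in\mathcal Q}Q(x)>0\ \text{ for }x<x_\infty,\qquad \lim_{x\uparrow x_\infty}\frac{-\log\sup_{Q\in\mathcal Q}Q(x)}{1+|x|}=\infty.$$
*Let $k=|\mathcal H_1|\to\infty$ with $k=o(m)$. If the aligned scores have uniformly bounded densities and $o(k)$ pairs contain two aligned outputs, then $\mathbb E\,\mathrm{Miss}(\widehat S)/k\to0$.*

The corollary covers normal, skew-normal and beta nulls whose parameters vary arbitrarily from pair to pair within compact sets.

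We now determine the optimal rate. Fix $\gamma>1$ and let $f$ be the density proportional to $e^{-|x|^\gamma/\gamma}$. Let $\mathcal F$ contain the densities that are bounded by $2$ and stochastically at least as large as $f$. Under $\mathbb P_{f_1}$, each output is independently aligned with probability $k/m$. Scores are independent, with density $f_1$ for aligned outputs and $f$ otherwise.

Let $\mathcal A_n$ contain all procedures, possibly randomized, that observe the paired scores and the null or aligned status of the first $n$ outputs, and that have $\mathrm{FDR}\le\alpha$ whenever Assumptions 3.1 and 3.2 hold. These procedures may depend on $k$ and $\gamma$, and need not be threshold rules.

**Theorem 3.9** (Minimax loss). *Suppose that $k\to\infty$, $k=o(m)$ and $n=o(m/k)$. Then*
$$\inf_{\widehat S\in\mathcal A_n}\ \sup_{f_1\in\mathcal F}\ \frac{\mathbb E_{f_1}\mathrm{Miss}(\widehat S)}{k}\ \asymp\ \big\{\log\min(k,m/k)\big\}^{1/\gamma-1},$$
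*with constants depending only on $\alpha$ and $\gamma$. Algorithm 1 attains this rate without labels and without knowing $k$ or $\gamma$.*

**Proposition 3.10** (Neither assumption can be removed). *Let the scores be i.i.d. from any continuous density, and let $\widehat S$ use no labels.*

1. *If $\widehat S$ controls the FDR at level $\alpha$ under Assumption 3.1 alone, then $\mathbb P(\widehat S\ne\emptyset)\le\alpha$.*
2. *The same bound holds if $\widehat S$ controls the FDR under independence, continuity and Assumption 3.2 alone.*

*Remark* 3.11 (On the source of the loss). The discoveries lost in the lower bound of Theorem 3.9 are also made by the Benjamini–Hochberg (BH) procedure with the true null $f$. The loss thus comes from not knowing the nulls, and not from the oracle's access to labels.

## 4 Conclusion

Two unlabeled scores per null distribution suffice for finite-sample FDR control with asymptotic oracle power, and one does not. We have also determined the order of the unavoidable power loss.

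The results are theoretical. The constants in (1) are conservative, so the procedure needs large pools, and we report no experiments. Its power also relies on aligned outputs seldom sharing a pair, since a pair with two high scores can be explained by a high null location.

## A Proof of Proposition 3.5

Let $j\in\mathcal H_0$. The argument lets the partner produce the high score while the null output reveals its own law. It therefore applies whether or not the partner is null.

If $\mu_j<a$, then Assumption 3.1 gives
$$\tfrac12Q_j(s)\le Q_{j'}(s)\,\mathbb P(Z_j\le a)=\mathbb P(Z_{j'}\ge s,\ Z_j\le a).$$
The corresponding events for $j$ and $j'$ are disjoint, and each implies that the pair is counted in $D^-(s,a)$.

If $Q_j(x)>\varepsilon$, then similarly
$$\varepsilon Q_j(s)\le\mathbb P(Z_{j'}\ge s,\ Z_j\ge x).$$
This event implies that the pair is counted in $D^+(s,x)$, and each pair arises at most twice. Summing proves the first inequality.

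Now let $j\in\mathcal H_0\setminus I$, so that $a\le\mu_j<x$. We may assume $Q_j(t)>0$. Write $-\log(2Q_j(u))=r(u)(u-\mu_j)$, where $r$ is nondecreasing by Assumption 3.2. Then
$$\log\frac{Q_j(s)}{Q_j(t)}=r(t)(t-\mu_j)-r(s)(s-\mu_j)\ge r(x)(t-s)\ge\frac{\log(1/(2\varepsilon))}{x-a}(t-s).$$
Exponentiating and summing proves the second inequality. $\square$

## B Proof of Theorem 3.6

**Lemma B.1.** *Let $W_1,W_2,\dots$ be finitely many independent variables in $[-\infty,\infty)$ with no real atoms. Put $X(u)=\#\{i:W_i\ge u\}$ and $\xi(u)=\mathbb EX(u)$. For $y>0$,*
$$\mathbb P\big(\exists u\in\mathbb R:\xi(u)>2X(u)+2y+1\big)\le8e^{-y},$$
$$\mathbb P\big(\exists u\in\mathbb R:X(u)>2\xi(u)+y+2\big)\le4e^{-y}.$$

*Proof.* For each integer $i\ge1$, let $u_i$ be the largest $u$ with $\xi(u)\ge i$. By continuity, $\xi(u_i)=i$. If no such $u$ exists, put $u_i=-\infty$ and let $X(u_i)$ count the finite variables. Its mean is then at most $i$.

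A sum $X$ of independent indicators satisfies $\mathbb Ee^{\pm X}\le\exp\{(e^{\pm1}-1)\mathbb EX\}$. Markov's inequality gives
$$\mathbb P(X(u_i)\le i/2-y)\le e^{-y-0.13i}\quad(u_i\text{ finite}),$$
$$\mathbb P(X(u_i)\ge2i+y)\le e^{-y-0.28i}.$$
The sums over $i$ are at most $8e^{-y}$ and $4e^{-y}$.

The first claim is trivial where $\xi(u)<1$. Elsewhere, use $X(u)\ge X(u_i)$ with $i=\lfloor\xi(u)\rfloor$. For the second claim, use $X(u)\le X(u_i)$ with $i=\lfloor\xi(u)\rfloor+1$. $\square$

*Proof of Theorem 3.6.* Apply Lemma B.1 to the null scores. Except with probability $12e^{-y}$,
$$v(s)\le2N(s)+2y+1,\qquad V(t)\le2v(t)+y+2\qquad\text{for all }s,t.\tag{2}$$

For each integer $i\ge1$ in the range of $v$, let $s_i$ be the largest point with $v(s_i)=i$. These points are deterministic. Assign to each pair its minimum if its maximum is at least $s_i$, and $-\infty$ otherwise. Apply the first part of Lemma B.1 to these variables, with $y+2\log i$ in place of $y$. Repeat with the negative of the minimum. Except with total probability $16e^{-y}\sum_i i^{-2}<27e^{-y}$,
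$$\mathbb ED^\pm(s_i,u)\le2D^\pm(s_i,u)+2y+4\log i+1\qquad\text{for all }i\text{ and }u<s_i.\tag{3}$$
Thus (2) and (3) hold together with probability at least $1-40e^{-y}=1-\alpha/2$.

On this event, take any $a<x<s\le t$ and $0<\varepsilon<1/2$, and let $I$ be as in Proposition 3.5. Put $i=\lfloor v(s)\rfloor$. If $i\ge1$, then $s_i\ge s$ and $v(s)-v(s_i)<1$. Also $D^\pm(s_i,\cdot)\le D^\pm(s,\cdot)$, and (2) gives $2y+4\log i+1\le2\ell(s)$. Proposition 3.5 at $s_i$ and (3) yield
$$\sum_{j\in I}Q_j(t)\le1+\sum_{j\in I}Q_j(s_i)\le1+4D^-(s,a)+4\ell(s)+\frac{4D^+(s,x)+4\ell(s)}\varepsilon.$$
If $i=0$, the final bound holds because $v(t)<1$.

Add the second inequality of Proposition 3.5 and use (2). This gives
$$V(t)\le4N(s)(2\varepsilon)^{\frac{t-s}{x-a}}+8D^-(s,a)+\frac{8D^+(s,x)+8\ell(s)}\varepsilon+8\ell(s)+5y+6.$$
Since $\ell(s)\ge y+3$, the last three terms total at most $13\ell(s)\le8\ell(s)/\varepsilon$. Taking the infimum gives $V(t)\le\widehat V(t)$.

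On this event $\mathrm{FDP}\le\alpha/2$, and otherwise $\mathrm{FDP}\le1$. Hence $\mathrm{FDR}\le\alpha$. $\square$

## C Proofs of Theorem 3.7 and Corollary 3.8

*Proof of Theorem 3.7.* We may assume $\varepsilon\le\varepsilon_0$ for a small constant $\varepsilon_0(\alpha)\le1/4$. Otherwise $\omega\ge\sqrt{\varepsilon_0}$, and the claim follows from $\mathrm{Miss}\le k$.

**Step 1: the partner counts are small.** Choose $s_0>x$ with $v(s_0)=4k$. By Chebyshev's inequality, the event $E_1=\{V(s_0)>k\}$ fails with probability at most $1/k\le\omega$. Since $\alpha\le1/2$, any $t$ with $V(t)\le\alpha N(t)$ has $V(t)\le k$. Hence $\tau^*\ge s_0$ on $E_1$.

Counting separately the pairs with two, one and no aligned members gives
$$\mathbb ED^+(s_0,x)\le\varepsilon^2k+\varepsilon^2k+\varepsilon^2v(s_0)=6\varepsilon^2k,$$
$$\mathbb ED^-(s_0,a)\le\varepsilon^2k+2\omega^2k+\omega^2v(s_0)\le7\omega^2k.$$
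The second line uses Assumption 3.1: an aligned output with a null partner falls below $a$ with probability at most $\omega^2$. By Markov's inequality and $\varepsilon\le\omega^2$, the event
$$E_2=\{8D^-(s_0,a)+8D^+(s_0,x)/\varepsilon\le\alpha\omega k/12\}$$
fails with probability at most $1248\,\omega/\alpha$.

**Step 2: few aligned scores lie just above the oracle threshold.** Put
$$\delta=\frac{(x-a)\log(144/\alpha)}{\log(1/(2\varepsilon))},\qquad J=\#\{j\in\mathcal H_1:\tau^*<Z_j<\tau^*+\delta\}.$$
For $j\in\mathcal H_1$, let $\tau_j^*$ be the oracle threshold after replacing $Z_j$ by $+\infty$. It is independent of $Z_j$. The replacement leaves $V(t)$ and $N(t)$ unchanged for $t\le Z_j$, so $\tau_j^*=\tau^*$ whenever $Z_j>\tau^*$. Therefore $\mathbb EJ\le kb\delta$.

**Step 3: comparison of the selections.** Let $k^*=\#\{j\in\mathcal H_1:Z_j>\tau^*\}$. We claim that
$$\mathrm{Miss}\le\omega k+2J\qquad\text{on }E_1\cap E_2.\tag{4}$$
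Since $\mathrm{Miss}\le k^*$, we may assume $k^*\ge\omega k$ and $J\le k^*/2$.

The oracle selects at most $2k^*$ outputs, and there are almost surely no ties. So $N(\tau^*)\le2k^*+1\le3k^*$. Moreover $k^*\ge\omega k\ge\varepsilon^{-3/2}$. For small enough $\varepsilon_0$, this gives
$$16\ell(\tau^*)/\varepsilon\le16(k^*)^{2/3}\{y+1+2\log(6k^*+2y+1)\}\le\alpha k^*/12.$$

Take $s=\tau^*$ and $t=\tau^*+\delta$ in (1). The first term is at most $12k^*\cdot\alpha/144=\alpha k^*/12$. Because $\tau^*\ge s_0$, the two partner counts contribute at most $\alpha k^*/12$ on $E_2$. Hence
$$\widehat V(\tau^*+\delta)\le\alpha k^*/4\le\alpha N(\tau^*+\delta)/2,$$
where we used $N(\tau^*+\delta)\ge k^*-J\ge k^*/2$.

Since $\widehat V$ is nonincreasing, the smallest score at or above $\tau^*+\delta$ satisfies the inequality in Algorithm 1. All such scores are selected, so $\mathrm{Miss}\le J$. This proves (4).

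Finally,
$$\mathbb E\,\mathrm{Miss}/k\le\omega+2b\delta+\mathbb P(E_1^c)+\mathbb P(E_2^c),$$
and $\log(1/(2\varepsilon))\ge\frac12\log(1/\varepsilon)$. $\square$

*Proof of Corollary 3.8.* Fix $\omega\in(0,1)$. By tightness, choose $a<x_\infty$ so that every null gives probability at most $\omega^2$ to $(-\infty,a]$. Fix $x\in(a,x_\infty)$ near enough to $x_\infty$ that $\varepsilon=\sup_{Q\in\mathcal Q}Q(x)^{1/2}\le\omega^2$. The conditions of Theorem 3.7 then hold for all large $m$. Let $m\to\infty$, then $x\uparrow x_\infty$, and then $\omega\downarrow0$. $\square$

## D Proof of Theorem 3.9

Write $\pi=k/m$ and $K=\min(k,m/k)$. All statements are for large $m$, and constants depend only on $\alpha$ and $\gamma$.

### D.1 Upper bound

Algorithm 1 belongs to $\mathcal A_n$ by Theorem 3.6. Put $\varepsilon=K^{-1/4}$ and $\omega=K^{-1/8}$. Let $x=-a$ be the upper $\varepsilon^2$-quantile of $f$, so that $x\asymp(\log K)^{1/\gamma}$.

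The expected number of pairs with two aligned outputs is $m\pi^2/2\le k/(2K)$. Except with probability $O(K^{-1/2})$, there are at most $2k$ aligned outputs and at most $2k\varepsilon^2$ such pairs. In that case $v(x)\ge(m-2k)K^{-1/2}>8k$.

Conditionally on such a set $\mathcal H_1$, Theorem 3.7 applies with $2k$ in place of $k$. It gives a loss of order at most $(\log K)^{1/\gamma-1}+K^{-1/8}$. By the Cauchy–Schwarz inequality and $\mathbb E|\mathcal H_1|^2\le2k^2$, the exceptional event contributes $O(K^{-1/4})$.

### D.2 Lower bound

We construct an instance on which the oracle makes many discoveries, although its scores resemble those of a configuration in which every output is null.

**Step 1: the instance.** Define $z,z_1>0$ by $f(z)=\pi$ and $f(z_1)=k^{-2}$. Let $c_0=(1+1/\gamma)/2$, so that $1/\gamma<c_0<1$. Let $c_1>0$ be a small constant, fixed in Step 3. Set
$$\lambda=z_1^{\gamma-1}\ \text{ if }z_1\le c_1z,\qquad \lambda=c_0z^{\gamma-1}\ \text{ otherwise}.$$
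Since $z^\gamma\sim\gamma\log(m/k)$ and $z_1^\gamma\sim2\gamma\log k$, both cases give
$$\lambda\asymp(\log K)^{1-1/\gamma},\qquad1\le\lambda\le c_0z^{\gamma-1},\qquad k/\lambda\to\infty.$$
By convexity of $x^\gamma$,
$$f(x)\le\pi e^{-\lambda(x-z)/c_0}\qquad(x\ge z).\tag{5}$$

Define
$$q(x)=\{\pi e^{-\lambda(x-z)}-f(x)\}\mathbf 1\{x>z\},\qquad \bar q=\int q,\qquad w=\frac{f+q}{1+\bar q}.$$
Then $0\le q\le\pi$ and $\bar q\le\pi$. We can write $w=(1-\pi)f+\pi f_1$, where
$$f_1=\frac{q}{\pi(1+\bar q)}+\eta f\quad\text{for some }\eta\in[0,1].$$
Since $f(0)<1$, we have $f_1\le2$. The ratio $f_1/f$ is nondecreasing, so $f_1\in\mathcal F$. Under $\mathbb P_{f_1}$ the scores are i.i.d. from $w$.

**Step 2: the oracle succeeds.** Fix $u>0$ with $e^{-u/c_0}\le\alpha e^{-u}/8$. Put $t=z+u/\lambda$ and $r=ke^{-u}/\lambda$, so that $r\to\infty$.

By (5), the expected number of nulls above $t$ is at most $\alpha r/8$. The expected number of aligned outputs above $t$ is at least $\frac m2\int_t^\infty q\ge15r/32$. By Chebyshev's inequality, with probability tending to one these counts are at most $\alpha r/4$ and at least $r/4$, respectively.

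On that event the oracle makes at least $r/4$ true discoveries. So does BH with the known null $f$, because $m\int_t^\infty f\le\alpha N(t)$.

**Step 3: an all-null explanation when $z_1\le c_1z$.** For $x\ge z_1$, define
$$T(x)=f(z_1)e^{-\lambda(x-z_1)},\qquad R(x)=\log\frac{T(x)}{f(x)}=\frac{x^\gamma-z_1^\gamma}{\gamma}-\lambda(x-z_1).$$
Extend $R$ by zero to $x<z_1$. It is then convex and nondecreasing. Put
$$\theta=e^{-R(z)},\qquad \beta=\frac{\lambda(z-z_1)}{R(z)},\qquad \zeta=\frac{R((z+z_1)/2)}{R(z)}.$$
The numbers $\beta$, $\zeta$ and $R(z)/z^\gamma$ depend only on $z_1/z$. As this ratio tends to zero, they tend to $0$, $2^{-\gamma}$ and $1/\gamma$. Choose $c_1$ small enough that $c_1^{\gamma-1}\le c_0$, $\beta\le1$, $R(z)\ge z^\gamma/(2\gamma)$, and $\zeta\le1/2-c_2$ for a constant $c_2>0$. Then $\theta\to0$, and the definitions give
$$\theta T(z)=\pi,\qquad\theta^{-\beta}T(z)=f(z_1),\qquad\theta^{1+\beta}=\pi/f(z_1).\tag{6}$$

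Let $w_1$ and $w_2$ be the densities proportional to $fe^R$ and $f(1-\theta e^R)_+$. Both are log-concave. For $w_1$, the function $\log f$ has been continued by its tangent at $z_1$. For $w_2$, the map $u\mapsto\log(1-\theta e^u)$ is concave and decreasing, and $R$ is convex. Since
$$\theta fe^R+f(1-\theta e^R)_+=f+q,$$
we have $w=pw_1+(1-p)w_2$ for some $0<p\le2\theta$.

Now make every output null. Independently for each pair, give both members the law $w_1$ with probability $p$, and the law $w_2$ otherwise. Conditionally on these choices, Assumptions 3.1 and 3.2 hold. With $\phi=w_1-w$, a pair has density
$$p\,w_1\otimes w_1+(1-p)\,w_2\otimes w_2=w\otimes w+\frac p{1-p}\,\phi\otimes\phi.\tag{7}$$

For $A\ge0$ and $B>0$,
$$(\sqrt A-\sqrt B)^2\le\min\{|A-B|,(A-B)^2/B\}\le|A-B|^{1+\beta}B^{-\beta}.$$
The squared Hellinger distance $d^2$ between (7) and $w\otimes w$ therefore satisfies
$$d^2\le16\,\theta^{1+\beta}\Big(\int|\phi|^{1+\beta}w^{-\beta}\Big)^2.\tag{8}$$

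Both $f(e^R-1)$ and $q$ are bounded by $T\mathbf 1\{x>z_1\}$, whose integral is at most $f(z_1)$. Hence
$$|\phi|\le|w_1-f|+|w-f|\le2T\mathbf 1\{x>z_1\}+2f(z_1)f.$$
Also $w\ge f/2$ everywhere, and $w\ge\theta T/2$ above $z$. With $\psi(x)=-\lambda(x-z_1)+\beta R(x)$, it follows that
$$\int|\phi|^{1+\beta}w^{-\beta}\le C\Big\{f(z_1)+f(z_1)\int_{z_1}^ze^{\psi}+\theta^{-\beta}\int_z^\infty T\Big\}.$$

The last term in braces equals $f(z_1)/\lambda$ by (6). The function $\psi$ is convex, vanishes at $z_1$ and $z$, and is at most $-c_2\lambda(z-z_1)$ at their midpoint. Thus
$$\psi(x)\le-2c_2\lambda\min(x-z_1,z-x),\qquad\int_{z_1}^ze^\psi\le\frac1{c_2\lambda}.$$
So the integral in (8) is $O(f(z_1))$. By (6),
$$md^2\le Cm\,\frac{\pi}{f(z_1)}\,f(z_1)^2=Ckf(z_1)=C/k\to0.$$
Squared Hellinger distance is subadditive over independent pairs. The all-null scores are therefore within total variation $o(1)$ of an i.i.d. sample from $w$.

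**Step 4: an all-null explanation when $z_1>c_1z$.** In this case $w$ itself satisfies Assumption 3.2, as we now check. Let $\mu$, $Q_w$ and $h=w/Q_w$ be its median, tail function and hazard rate. Note that $\mu\ge0$ and $\mu\to0$. It suffices to prove
$$(x-\mu)h(x)\ge-\log(2Q_w(x))=\int_\mu^xh\qquad(x>\mu).\tag{9}$$

Let $Q_f$ be the tail function of $f$. Since $-\log Q_f(x)\sim x^\gamma/\gamma$ and $c_0>1/\gamma$, there is a fixed $x_0\ge2$ such that
$$-\log Q_f(x)\le c_0(x-1)x^{\gamma-1}\qquad(x\ge x_0).$$
We verify (9) on three ranges.

- On $[0,x_0]$, the derivative $(\log h)'=h-x^{\gamma-1}$ converges uniformly to $f/Q_f-x^{\gamma-1}$, which is continuous and strictly positive. So $h$ is increasing there, and (9) holds on $(\mu,x_0]$.
- For $x\in[x_0,z]$, we have $-(\log w)'\ge c_0x^{\gamma-1}$ almost everywhere on $[x,\infty)$. Hence $h(x)\ge c_0x^{\gamma-1}$. Now (9) follows from $2Q_w\ge Q_f$ and $\mu\le1$.
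- On $[z,\infty)$, we have $h=\lambda$, so both sides of (9) grow at the same rate.

Thus an i.i.d. sample from $w$, with every output null, satisfies both assumptions.

**Step 5: conclusion.** Let $\widehat S\in\mathcal A_n$. When every output is null, its FDR equals $\mathbb P(\widehat S\ne\emptyset)$. This probability is therefore at most $\alpha$ under the constructions in Steps 3 and 4.

Under $\mathbb P_{f_1}$, all $n$ revealed labels are null with probability at least $1-n\pi\to1$. The law of the scores is within total variation $o(1)$ of the all-null law. Hence
$$\mathbb P_{f_1}(\widehat S\ne\emptyset)\le\alpha+o(1).$$
Together with Step 2, this gives
$$\frac{\mathbb E_{f_1}\mathrm{Miss}(\widehat S)}k\ge(1-\alpha-o(1))\frac{e^{-u}}{4\lambda}\asymp(\log K)^{1/\gamma-1}.\qquad\square$$

## E Proof of Proposition 3.10

Let $w$ be the common density of the scores.

For the first claim, declare every output null with density $w$. Assumption 3.1 holds, and the FDR equals $\mathbb P(\widehat S\ne\emptyset)$.

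For the second claim, draw $(X,Y)$ uniformly from the region under the graph of $w$. Let $I$ be the component of the open set $\{w>Y\}$ that contains $X$. It is almost surely a bounded interval, and $X$ is uniform on it given $(Y,I)$. Thus $w$ is a mixture of uniform laws, each of which satisfies Assumption 3.2.

Give every output its own independently drawn law from this mixture, and declare every output null. Conditionally on these laws, $\mathbb P(\widehat S\ne\emptyset)\le\alpha$. Unconditionally the scores are i.i.d. from $w$, so averaging proves the claim. $\square$
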